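\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate]{nosep,label={\rm(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\nnn}{{n\in\NN}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\caff}{\overline{\operatorname{aff}}\,}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\cO}{\mathcal O}
\newcommand{\cW}{\mathcal W}
\newcommand{\half}{\tfrac12}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1\textwidth}}

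\title{\textsf{Every closed set is a maximal Opial set\\
after a small smooth renorming of $\ell^2$}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximal Opial set of a sequence consists of the points to which the
distances from the sequence converge. Arakcheev and Bauschke proved that in
Hilbert space this set is empty or a closed affine subspace. We construct one
equivalent norm on $\ell^2$, smooth off the origin and arbitrarily close to the
Euclidean norm together with its derivatives, for which \emph{every} closed set
is the maximal Opial set of a subsequence of the standard basis. For the same
norm, a bounded closed maximal Opial set and a nonempty weakly compact set of
weak cluster points can be prescribed independently, and Opial's Lemma holds for
a nonempty convex set if and only if that set is a singleton or is unbounded.
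The smoothness of the example is optimal among Denjoy--Carleman classes with
log-convex weights. The norm can be chosen in any non-quasianalytic class,
whereas for every norm with uniform quasianalytic bounds, convex Opial sets
extend to their closed affine hulls and obey Opial's Lemma.
\end{abstract}

{\small\noindent\textbf{2020 Mathematics Subject Classification:}
Primary 46B03, 47J26; Secondary 26E10, 46B20, 47H09.}

\section{Introduction}

Our standing assumption is that
\begin{equation}
\text{$X$ is the real space $\ell^2(\NN)$, with inner product
$\scal{\cdot}{\cdot}$, norm $\|\cdot\|$, and standard basis $(e_n)_\nnn$.}
\end{equation}
Distances will be measured in a second norm $N$, equivalent to $\|\cdot\|$, and
we always write $Q:=\half N^2$. For a sequence $(x_n)_\nnn$ in $X$, let
$\cW(x_\NN)$ be its set of weak sequential cluster points, and let
\begin{equation}
\cO(x_\NN):=\big\{y\in X \;\big|\; \textstyle\lim_n N(x_n-y)
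\text{ exists in }\RR\big\}
\end{equation}
be its \emph{maximal Opial set}. This set is closed, because the functions
$N(x_n-\cdot)$ share a Lipschitz constant. Following Arakcheev and Bauschke
\cite{AB}, we call the sequence \emph{Opial with respect to} a nonempty set $C$
if $C\subseteq\cO(x_\NN)$. Such a sequence is bounded. The basic examples are the
\emph{Fej\'er monotone} sequences, which satisfy $N(x_{n+1}-c)\le N(x_n-c)$ for
all $n$ and all $c\in C$. We say that \emph{Opial's Lemma holds for $C$} if every
sequence with $\cW(x_\NN)\subseteq C\subseteq\cO(x_\NN)$ converges weakly.

In the Euclidean case, the two sets $\cO(x_\NN)$ and $\cW(x_\NN)$ are tightly
constrained.

\begin{fact}[{\cite[Proposition~2.8, Theorem~2.2, Corollaries~2.3 and~2.6]{AB}}]
\label{f:AB}
Suppose that $N=\|\cdot\|$ and that $(x_n)_\nnn$ is Opial with respect to $C$.
Then:
\begin{enumerate}
\item $\caff C\subseteq\cO(x_\NN)$.
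\item $\cW(x_\NN)-\cW(x_\NN)\subseteq(C-C)^\perp$.
\item If $\cW(x_\NN)\subseteq C$, or if $\caff C=X$, then $(x_n)_\nnn$ converges
weakly.
\end{enumerate}
\end{fact}

A formula for the affine subspace $\cO(x_\NN)$ was subsequently given in
\cite[Theorem~6.13]{AB2}. For other norms, the closest results known to us are
the following.
\begin{itemize}
\item Opial's Lemma holds for all sets in a reflexive space that satisfies
Opial's condition \cite{Opial}; see \cite[Proposition~3.3]{Wihler} for a recent
account in terms of $\cO(x_\NN)$. Every separable Banach space has an equivalent
norm satisfying this condition \cite{vD}, while the usual norm of $L^p[0,2\pi]$
violates it for $1<p<\infty$, $p\ne2$ \cite{Opial}.
\item The maximal Opial set of a sequence alternating between two points is their
bisector, and flatness of all bisectors characterizes inner product spaces (see
\cite{Amir}). So Fact~\ref{f:AB}(i) cannot hold verbatim for a non-Hilbertian
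norm. This observation does not tell us which sets occur as $\cO(x_\NN)$, or what
happens for convex $C$, which is the usual case in optimization.
\item Bruck \cite{Bruck} and Reich \cite{Reich} avoid Opial's condition in
uniformly convex spaces with a Fr\'echet differentiable norm; see also
\cite{GKKR}. In the present language, they use nonexpansiveness of the iteration
to show that $\cO(x_\NN)$ contains a ray in the line through any two fixed
points, and then they differentiate the norm at infinity along that ray.
\end{itemize}

\emph{Our aim is to find out how much of Fact~\ref{f:AB} survives a small smooth
change of the norm.} We measure smallness and smoothness on the Denjoy--Carleman
scale.

\begin{definition}[weights]
A \emph{weight} is a sequence $M=(M_k)_{k\in\NN}$ of positive numbers such that
$M_0=1$ and the ratios $a_k:=M_k/M_{k+1}$ are nonincreasing. It is
\emph{quasianalytic} if $\sum_k a_k=\infty$. For $f$ of class $C^\infty$ on
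$X\smallsetminus\{0\}$, set
\[
|f|_M:=\sup\Big\{\frac{|D^kf(x)(v,\dots,v)|}{M_k}\;\Big|\;
k\in\NN,\ \|x\|=\|v\|=1\Big\}.
\]
We call the norm $N$ \emph{quasianalytic} if $Q$ is $C^\infty$ off the origin and
$|Q|_M<\infty$ for some quasianalytic weight $M$.
\end{definition}

For instance, $M_k=B^kk!$ is quasianalytic for every $B>0$, and the Gevrey weight
$M_k=(k!)^s$ is not quasianalytic for any $s>1$.

Given a non-quasianalytic weight $M$ and $\varepsilon>0$, we construct a single
norm with $|Q-\half\|\cdot\|^2|_M\le\varepsilon$ for which closedness is the only
restriction on $\cO(x_\NN)$. When this set is bounded, it imposes no restriction
at all on the weak cluster points. Two positive theorems mark the limits of any
such example: one concerns unbounded convex sets, the other quasianalytic norms.
The table collects the conclusions. In its last four rows, $C$ has at least two
points.

\begin{center}\small
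\begin{tabular}{@{}L{0.27}L{0.15}L{0.26}L{0.22}@{}}
\toprule
& Euclidean norm & Quasianalytic norms & The new norm\\
\midrule
Maximal Opial sets & empty or closed affine
& contain the affine hull of each convex subset (Theorem~\ref{t:qa})
& all closed sets (Theorem~\ref{t:main})\\ \addlinespace
$\cW(x_\NN)$, for a sequence that is Opial with respect to a ball & one point
& one point (Theorem~\ref{t:qa})
& any nonempty weakly compact set (Theorem~\ref{t:main})\\ \addlinespace
Opial's Lemma, $C$ bounded and convex & holds & holds (Theorem~\ref{t:qa})
& fails for every $C$ (Corollary~\ref{c:dich})\\ \addlinespace
Its Fej\'er monotone case, $C$ compact and convex & holds
& holds (Theorem~\ref{t:qa})
& fails for every $C$ (Theorem~\ref{t:main})\\ \addlinespace
Opial's Lemma, $C$ unbounded and convex & holds & holds (Theorem~\ref{t:qa})
& holds (Corollary~\ref{c:dich})\\ \addlinespace
Opial's Lemma, $C$ a pair of points & holds & may fail (Example~\ref{ex:two})
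& fails for every $C$ (Theorem~\ref{t:main})\\
\bottomrule
\end{tabular}
\end{center}

The idea of the construction is to perturb the unit sphere around each $e_n$
according to a function $g_n$ drawn from a countable list. As $n\to\infty$, the
function $Q(e_n-\cdot)$ approaches a fixed function plus $g_n$. Choosing a
subsequence of the basis therefore amounts to choosing functions from the list.
(Pointwise limits of distance functions are the \emph{types} of Krivine and
Maurey \cite{KM}; we shall not need their theory.)

Section~\ref{s:norm} builds the norm, and Section~\ref{s:sets} determines its
Opial sets. Section~\ref{s:convex} contains the positive theorems and examples
concerning their hypotheses. We write $\NN=\{0,1,\dots\}$ and
$x(n):=\scal{x}{e_n}$. The closed Euclidean ball with center $x$ and radius $r$
is $B[x,r]$, and $R_n$ is the orthogonal projection onto the closed span of
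$\{e_k\mid k>n\}$.

\section{Construction of the norm}\label{s:norm}

We first record why a small homogeneous perturbation of $\half\|\cdot\|^2$ comes
from a norm.

\begin{lemma}\label{l:norm}
Let $h\colon X\to\RR$ be $C^2$ off the origin. Suppose that $h(tx)=t^2h(x)$ for
all $t\in\RR$ and $x\in X$, and that $|D^2h(x)(v,v)|\le\half$ for all unit
vectors $x,v$. Then $N:=(\|\cdot\|^2+2h)^{1/2}$ is an equivalent norm, and
$\nabla Q-\Id$ is $\half$-Lipschitz on $X$ and vanishes at $0$.
\end{lemma}
\begin{proof}
By symmetry and homogeneity, $\|\nabla^2h(x)\|\le\half$ for $x\neq0$. Euler's
identities $\nabla h(x)=\nabla^2h(x)x$ and $2h(x)=\scal{\nabla h(x)}{x}$ give
$\|\nabla h(x)\|\le\half\|x\|$ and $|h(x)|\le\frac14\|x\|^2$. Hence $h$ is $C^1$
on $X$ with $\nabla h(0)=0$. Its gradient is $\half$-Lipschitz on segments that
miss $0$, and by continuity on $X$. Thus $Q=\half\|\cdot\|^2+h$ is convex, and
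$N$ is the Minkowski functional of the bounded symmetric convex neighborhood
$\{Q\le\half\}$ of $0$.
\end{proof}

For the rest of this section, fix a non-quasianalytic weight $M$ and set
$S:=\sum_ka_k<\infty$. We use the following classical construction of bump
functions.

\begin{fact}[{\cite[Theorem~1.3.5]{Hor}}]\label{f:bump}
If $b_0\ge b_1\ge\cdots>0$ and $b:=\sum_kb_k<\infty$, then there is a nonnegative
$\psi\in C^\infty(\RR)$, supported in $[0,b]$, with $\int\psi=1$ and
$|\psi^{(k)}|\le2^k/(b_0\cdots b_k)$ for all $k$.
\end{fact}

\begin{lemma}[cutoff]\label{l:theta}
There is a $C^\infty$ function $\theta\colon\RR\to[0,1]$, equal to $1$ on
$(-\infty,1]$ and to $0$ on $[4,\infty)$, such that
$\sup_{k,t}|\theta^{(k)}(t)|/(\eta^kM_k)<\infty$ for every $\eta>0$.
\end{lemma}
\begin{proof}
Set $s_j:=\sum_{l\ge j}a_l$ and $b_k:=\min_{j\le k}a_j/\sqrt{s_j}$. The sequence
$(b_k)$ is nonincreasing, and it is summable because
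$b_k\le2(\sqrt{s_k}-\sqrt{s_{k+1}})$. For $k\ge J$ we have
$b_k/a_k\ge\min\{b_J/a_k,1/\sqrt{s_J}\}$, so $b_k/a_k\to\infty$. With $\psi$ from
Fact~\ref{f:bump}, the $k$th derivative of $t\mapsto\int_t^\infty\psi$ is bounded
by $M_k\prod_{j<k}(2a_j/b_j)$. This is $O(\eta^kM_k)$ for every $\eta>0$. An
affine change of variable preserves this property and produces $\theta$.
\end{proof}

Fix such a $\theta$. For $K\ge1$, let $\mathcal H_K$ be the set of holomorphic
functions on the disc $|t|<1/K$ that are bounded by $K$ and real for real $t$.

\begin{lemma}\label{l:est}
For each $K\ge1$ there is a constant $A$ with the following property. If
$\varphi_1,\varphi_2,\varphi_3\in\mathcal H_K$ and
$f:=(\theta\circ\varphi_1)(\theta\circ\varphi_2)\varphi_3$, then
$|f^{(k)}(0)|\le AM_k$ for all $k$.
\end{lemma}
\begin{proof}
Set $\mu_k:=M_k/k!$ and $\eta:=1/(12K^2)$. Since $(a_k)$ is nonincreasing and
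summable, $\mu_k/\mu_{k+1}=(k+1)a_k\to0$. Together with Lemma~\ref{l:theta}, this
gives a constant $B$ such that
\[
\mu_j\le B\eta^{k-j}\mu_k\quad(0\le j\le k),\qquad
|\theta^{(j)}|/j!\le B\eta^j\mu_j\quad(j\ge0).
\]
Let $\varphi\in\mathcal H_K$. For $j\le k$, Cauchy's inequality bounds the
coefficient $c_{jk}$ of $t^k$ in $(\varphi(t)-\varphi(0))^j$ by
$(2K)^jK^k\le(2K^2)^k$. Composing Taylor series, we obtain
\[
\frac{|(\theta\circ\varphi)^{(k)}(0)|}{k!}
=\Big|\sum_{j=0}^k\frac{\theta^{(j)}(\varphi(0))}{j!}\,c_{jk}\Big|
\le(k+1)B^2(2K^2\eta)^k\mu_k\le B^23^{-k}\mu_k .
\]
Moreover, $1=\mu_0\le B\eta^k\mu_k$, so
$|\varphi^{(k)}(0)|/k!\le K^{k+1}\le KB3^{-k}\mu_k$. Monotonicity of $(a_k)$
implies $M_iM_j\le M_{i+j}$. The Leibniz rule for three factors now gives the
claim with $A=KB^5$.
\end{proof}

Let $E$ be the countable dense set of finitely supported vectors with rational
coordinates. We use two kinds of functions on $X$, \emph{bumps} and \emph{tilts}:
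\begin{align}
\beta_{d,r}(u)&:=\theta\big(\|u-d\|^2/r^2\big)
&&(d\in E,\ r>0\text{ rational}),\\
\gamma_w(u)&:=\theta\big(\|u\|^2/4\big)\big(\scal uw+\half\|w\|^2\big)
&&(w\in E,\ \|w\|\le1).
\end{align}
Bumps will remove points from the Opial set. Tilts will move weak cluster points
without changing limiting distances, thanks to the identity
\begin{equation}\label{e:tilt}
\half\|u\|^2+\gamma_w(u)=\half\|u+w\|^2\qquad(\|u\|\le2).
\end{equation}
Let $g$ be a multiple of a bump or a tilt, and let $n\in\NN$. When $x(n)\ne0$,
set
\begin{equation}\label{e:G}
U_n(x):=e_n-\frac{x}{x(n)},\qquad
G_{n,g}(x):=\theta\big(16\|R_nU_n(x)\|^2\big)\,g\big(U_n(x)\big).
\end{equation}
When $x(n)=0$, set $G_{n,g}(x):=0$. Then $G_{n,g}(tx)=G_{n,g}(x)$ for all real
$t\ne0$. The first factor of $G_{n,g}(x)$ is $1$ if $\|R_nU_n(x)\|\le\frac14$, and
it is $0$ if $\|R_nU_n(x)\|\ge\half$.

\begin{lemma}\label{l:G}
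Each $G_{n,g}$ is $C^\infty$ off the origin. For each bump $\beta$ we have
$\sup_n|G_{n,\beta}|_M<\infty$. There is a constant $L$ such that
$|G_{n,\gamma_w}|_M\le L\|w\|$ for all $n$ and all tilts $\gamma_w$.
\end{lemma}
\begin{proof}
The function $g$ vanishes outside $B[0,\rho]$, where $\rho=\|d\|+2r$ for
$\beta_{d,r}$ and $\rho=4$ for a tilt. Set $\kappa:=(1+\rho^2)^{-1/2}$. Since
$\|U_n(x)\|^2=\|x\|^2/x(n)^2-1$, the function $G_{n,g}$ vanishes on the open set
$\{|x(n)|<\kappa\|x\|\}$. This proves smoothness. It also shows that we need only
estimate the derivatives of $t\mapsto G_{n,g}(x+tv)$ at $0$ for unit vectors
$x,v$ with $|x(n)|\ge\kappa$.

On the complex disc $|t|<\kappa/2$, the map
\[
u(t):=e_n-\frac{x+tv}{x(n)+tv(n)}
\]
into complex $\ell^2$ is holomorphic and bounded by $1+3/\kappa$. Extend
$\scal\cdot\cdot$ complex bilinearly and put $\varphi_1:=16\scal{R_nu}{R_nu}$. For
$g=\beta_{d,r}$, put $\varphi_2:=\scal{u-d}{u-d}/r^2$ and $\varphi_3:=1$. For
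$g=\gamma_w$ with $w\neq0$, put $\varphi_2:=\scal uu/4$ and
$\varphi_3:=(\scal uw+\half\|w\|^2)/\|w\|$. These functions belong to
$\mathcal H_K$, where $K$ depends only on $(d,r)$ in the first case and is
absolute in the second. Lemma~\ref{l:est} gives both estimates, and the case
$\gamma_0=0$ is trivial.
\end{proof}

\begin{lemma}[summation]\label{l:sum}
Let $(G_n)_\nnn$ be functions on $X$ that are $C^\infty$ off the origin, with
$G_n(tx)=G_n(x)$ for $t\ne0$ and $|G_n|_M\le\sigma$. Then
$h(x):=\sum_nx(n)^2G_n(x)$ is $C^\infty$ off the origin, and
$|h|_M\le(1+S)^2\sigma$.
\end{lemma}
\begin{proof}
By polarization and homogeneity, for each $k$ and $r>0$ the derivatives $D^kG_n$
are bounded on $\{\|x\|>r\}$, uniformly in $n$. By Taylor's formula, the map
$G:=(G_n)_\nnn\colon X\smallsetminus\{0\}\to\ell^\infty$ is therefore $C^\infty$,
with derivatives taken coordinatewise. We have $h(x)=T(G(x),x,x)$, where
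$T(b,x,y):=\sum_nb_nx(n)y(n)$ is a trilinear form of norm $1$. So $h$ is
$C^\infty$ off the origin, and for unit vectors $x,v$ the Leibniz rule gives
\[
|D^kh(x)(v,\dots,v)|\le\sigma\big(M_k+2kM_{k-1}+k(k-1)M_{k-2}\big),
\]
where terms with negative index are omitted. It remains to note that
$kM_{k-1}=ka_{k-1}M_k\le SM_k$.
\end{proof}

\begin{definition}[the norm]\label{d:N}
Given $\varepsilon>0$, set $\sigma:=\min\{\varepsilon,1/(2M_2)\}/(1+S)^2$. Choose
a number $\lambda_\beta>0$ for each bump $\beta$, and choose
$\delta\in(0,\frac1{16}]$, so small that every member $g$ of the countable family
\[
\mathcal G:=\{\lambda_\beta\beta\mid\beta\text{ is a bump}\}\cup
\{\gamma_w\mid w\in E,\ \|w\|\le\delta\}
\]
is $1$-Lipschitz and satisfies $\sup_n|G_{n,g}|_M\le\sigma$. This is possible by
Lemma~\ref{l:G}, because bumps are Lipschitz and $\gamma_w$ has Lipschitz constant
$O(\|w\|)$. Let $(g_n)_\nnn$ be a sequence in $\mathcal G$ in which every member
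occurs infinitely often. Define
\begin{equation}
h_n(x):=x(n)^2G_{n,g_n}(x),\qquad h:=\sum_\nnn h_n,\qquad
N:=\big(\|\cdot\|^2+2h\big)^{1/2}.
\end{equation}
\end{definition}

By Lemmas~\ref{l:sum} and~\ref{l:norm}, $N$ is an equivalent norm and
$|Q-\half\|\cdot\|^2|_M\le\min\{\varepsilon,1/(2M_2)\}$. We also have
\begin{equation}\label{e:hn}
|h_n(x)|\le\sigma\,x(n)^2\qquad(x\in X,\ \nnn).
\end{equation}
The next result recovers the functions $g_n$ from distances to the basis vectors.

\begin{proposition}[distances to the basis]\label{p:type}
For the norm of Definition~\ref{d:N}, the limit
\[
\tau(y):=\lim_n\big(Q(e_n-y)-g_n(y)\big)
\]
exists for every $y\in X$. If $\|y\|<2$, then $\tau(y)=\half+\half\|y\|^2$.
\end{proposition}
\begin{proof}
Fix $y$. Clearly $\half\|e_n-y\|^2\to\half+\half\|y\|^2$. We split
$h(e_n-y)=\sum_kh_k(e_n-y)$ into three parts.

\emph{Step 1: the term $k=n$.} For large $n$,
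\[
U_n(e_n-y)=\frac{y-y(n)e_n}{1-y(n)} .
\]
This vector tends to $y$, and its image under $R_n$ tends to $0$. So eventually
$G_{n,g_n}(e_n-y)=g_n(U_n(e_n-y))$. These numbers are bounded by $\sigma$, each
$g_n$ is $1$-Lipschitz, and $(1-y(n))^2\to1$. Hence $h_n(e_n-y)-g_n(y)\to0$.

\emph{Step 2: the terms $k>n$.} By \eqref{e:hn}, their sum is at most
$\sigma\|R_ny\|^2$ in absolute value, and this tends to $0$.

\emph{Step 3: the terms $k<n$.} Fix $k$. If $y(k)=0$, then $h_k(e_n-y)=0$ for all
$n>k$. Otherwise,
\begin{equation}\label{e:cross}
U_k(e_n-y)=e_k+\frac{e_n-y}{y(k)}=z+te_n,
\end{equation}
where $z$ and $t$ do not depend on $n$. Then $h_k(e_n-y)$ is a fixed continuous
function of quantities of the form $\|R_kz+te_n\|^2$, $\|z-d+te_n\|^2$ and
$\scal{z+te_n}{w}$, with $d$ and $w$ fixed. All of these converge as
$n\to\infty$. Since $|h_k(e_n-y)|\le\sigma y(k)^2$ for $k<n$, dominated convergence
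shows that $\sum_{k<n}h_k(e_n-y)$ converges. Thus $\tau(y)$ exists.

Finally, let $\|y\|<2$, and let $n$ be so large that $2|1-y(n)|\ge\|y\|$. For each
$k<n$ with $y(k)\ne0$, the $n$th coordinate in \eqref{e:cross} shows that
$\|R_kU_k(e_n-y)\|\ge|1-y(n)|/|y(k)|\ge\half$. All terms in Step~3 then vanish,
which gives the formula for $\tau(y)$.
\end{proof}

\section{Prescribing Opial sets and weak cluster points}\label{s:sets}

In this section $N$ is the norm of Definition~\ref{d:N}. We begin by putting the
tilts to use.

\begin{lemma}\label{l:W}
Let $W\subseteq B[0,\delta]$ be nonempty and weakly compact. For $j\in\NN$, let
$K_j\subseteq B[0,\frac32]$ be compact and let $\eta_j>0$. Then there are vectors
$w_j\in B[0,\delta]$ and indices $n_0<n_1<\cdots$ such that $\cW(w_\NN)=W$ and
\[
|Q(w_j+e_{n_j}-y)-\tau(y)|\le\eta_j\qquad(j\in\NN,\ y\in K_j).
\]
\end{lemma}
\begin{proof}
Since $W$ is separable, it contains a sequence $(v_j)$ that has every point of $W$
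as a strong cluster point. Choose $w_j\in E\cap B[0,\delta]$ with $w_j-v_j\to0$.
As $W$ is weakly closed, $\cW(w_\NN)=W$.

Fix $j$, and let $n\to\infty$ through the indices with $g_n=\gamma_{w_j}$. If
$\|y\|\le\frac32$, then $\|y-w_j\|<2$, so Proposition~\ref{p:type} and
\eqref{e:tilt} give
\[
Q(w_j+e_n-y)\to\half+\half\|y-w_j\|^2+\gamma_{w_j}(y-w_j)
=\half+\half\|y\|^2=\tau(y).
\]
These functions of $y$ share a Lipschitz constant on $B[0,\frac32]$, so the
convergence is uniform on $K_j$. We can therefore choose the $n_j$ inductively.
\end{proof}

We are ready for the main result.

\begin{theorem}[one norm realizes all closed sets]\label{t:main}
Let $M$ be a non-quasianalytic weight and let $\varepsilon>0$. The equivalent norm
$N$ of Definition~\ref{d:N} satisfies $|Q-\half\|\cdot\|^2|_M\le\varepsilon$ and
has the following properties.
\begin{enumerate}
\item Every closed subset $C$ of $X$ is the maximal Opial set of a subsequence of
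$(e_n)_\nnn$.
\item If $C$ is bounded and closed, and $W$ is nonempty and weakly compact, then
some bounded sequence satisfies $\cO(x_\NN)=C$ and $\cW(x_\NN)=W$.
\item If $C$ is nonempty and compact, and $W$ is nonempty and weakly compact, then
some sequence is Fej\'er monotone with respect to $C$ and satisfies
$\cW(x_\NN)=W$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i): Let $I$ be the set of indices $n$ for which $g_n$ vanishes on $C$. It contains
the infinitely many $n$ with $g_n=\gamma_0=0$. If $y\in C$, then
$Q(e_n-y)\to\tau(y)$ along $I$ by Proposition~\ref{p:type}. If $y\notin C$, choose
a bump $\beta=\beta_{d,r}$ with $y\in B[d,r]$ and $B[d,2r]\cap C=\varnothing$. Then
$\beta(y)=1$, and $I$ contains the infinitely many $n$ with
$g_n=\lambda_\beta\beta$. Hence $(Q(e_n-y))_{n\in I}$ clusters at both $\tau(y)$ and
$\tau(y)+\lambda_\beta$. The maximal Opial set of $(e_n)_{n\in I}$ is thus $C$.

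The assertions in (ii) and (iii) are unaffected if one map $x\mapsto x_*+tx$, with
$t>0$, is applied to $C$, to $W$ and to the sequence. So we assume from now on that
$0\in W$ and $C\cup W\subseteq B[0,\delta]$.

(ii): Let $(y_j)$ be dense in $B[0,\frac32]$. Apply Lemma~\ref{l:W} with
$K_j=\{y_0,\dots,y_j\}$ and $\eta_j=2^{-j}$, and set $p_j:=w_j+e_{n_j}$. Then
$\cW(p_\NN)=W$. The functions $Q(p_j-\cdot)$ share a Lipschitz constant on
$B[0,\frac32]$, and $\tau$ is continuous there. Therefore
\begin{equation}\label{e:p}
Q(p_j-y)\to\tau(y)\qquad\text{for all }y\in B[0,\tfrac32].
\end{equation}
Let $(q_j)$ be the subsequence of the basis constructed for $C$ in (i), and let
$(x_n)_\nnn:=(p_0,q_0,p_1,q_1,\dots)$. For $y\in C$, both $Q(p_j-y)$ and $Q(q_j-y)$
tend to $\tau(y)$. Hence $C\subseteq\cO(x_\NN)\subseteq\cO(q_\NN)=C$, and
$\cW(x_\NN)=W\cup\{0\}=W$.

(iii): Set $t_j:=40^{-j}$. Apply Lemma~\ref{l:W} with $K_j=C$ and $\eta_j=t_j/8$,
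and define
\[
x_j:=w_j+(1+t_j)e_{n_j}.
\]
Again $\cW(x_\NN)=W$. Let $y\in C$ and $t\in[0,1]$, and put
$z:=w_j-y+(1+t)e_{n_j}$. Since $\|w_j-y\|\le2\delta\le\frac18$, both $z(n_j)$ and
$\|z\|$ are within $\frac18$ of $1+t$. By Lemma~\ref{l:norm},
$\|\nabla Q(z)-z\|\le\half\|z\|$. It follows that
$\frac14\le\scal{\nabla Q(z)}{e_{n_j}}\le4$. Integrating over $t\in[0,t_j]$ and
using Lemma~\ref{l:W}, we obtain
\[
t_j/8\le Q(x_j-y)-\tau(y)\le5t_j .
\]
Because $5t_{j+1}=t_j/8$, we conclude that $Q(x_{j+1}-y)\le Q(x_j-y)$.
\end{proof}

\begin{remark}
Maximal Opial sets are always closed, and the weak cluster points of a bounded
sequence always form a nonempty weakly compact set. So
Theorem~\ref{t:main}(i) lists all maximal Opial sets, and (ii) lists all pairs
$(\cO(x_\NN),\cW(x_\NN))$ for which both the sequence and $\cO(x_\NN)$ are bounded.

The sequence in \eqref{e:p} lies inside the ball $B[0,\frac32]$ with respect to
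which it is Opial, and it does not converge weakly unless $W$ is a singleton. Hence
the weak convergence of projections to the asymptotic center, proved in
\cite[Corollary~3.4 and Theorem~3.5]{AB}, also fails for $N$.
\end{remark}

\begin{remark}[comparison with Fej\'er monotonicity]
Compactness of $C$ in Theorem~\ref{t:main}(iii) cannot be relaxed to boundedness,
because the usual proof of Ra\u{\i}k's theorem (see \cite[Proposition~5.10]{BC})
adapts to $N$. Suppose that $(x_n)_\nnn$ is Fej\'er monotone with respect to
$B[c,r]$, where $r>0$, and that $v:=x_n-x_{n+1}\ne0$. Put
\[
\Delta_n(y):=Q(x_n-y)-Q(x_{n+1}-y)
=\int_0^1\scal{\nabla Q(x_{n+1}+sv-y)}{v}\,ds .
\]
Since $\nabla Q$ is $\half$-strongly monotone,
$0\le\Delta_n(c+rv/\|v\|)\le\Delta_n(c)-\frac r2\|v\|$. Summation gives
$\sum_n\|x_n-x_{n+1}\|<\infty$. Thus, for $N$, a sequence that is Fej\'er monotone
with respect to a ball converges strongly, while one that is Opial with respect to
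a ball can have any nonempty weakly compact set of weak cluster points.
\end{remark}

\section{What survives for convex Opial sets}\label{s:convex}

By Theorem~\ref{t:main}(i), an unbounded closed convex set can be a maximal Opial
set, so it need not extend along the line through two weak cluster points. The
argument of Bruck and Reich is then unavailable. A second-order expansion at
infinity nevertheless recovers Fact~\ref{f:AB}(ii), for a different inner product.

\begin{theorem}[unbounded convex sets]\label{t:unb}
Let $N$ be an equivalent norm for which $Q$ is $C^2$ off the origin. Suppose that,
on the unit sphere, $\nabla^2Q$ is bounded, uniformly continuous, and at least
$\alpha\Id$ for some $\alpha>0$. Let $C$ be convex and unbounded. Then there is a
bounded self-adjoint operator $H\ge\alpha\Id$, depending only on $N$ and $C$, such
that every sequence that is Opial with respect to $C$ satisfies
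\begin{equation}\label{e:H}
\scal{H(c-c')}{w-w'}=0\qquad\big(c,c'\in C,\ w,w'\in\cW(x_\NN)\big).
\end{equation}
In particular, such a sequence converges weakly if $\cW(x_\NN)\subseteq\caff C$.
\end{theorem}
\begin{proof}
Choose $c_k\in C\smallsetminus\{0\}$ with $\|c_k\|\to\infty$, and set
$H_k:=\nabla^2Q(c_k)$. Let $H$ be a cluster point of $(H_k)$ in the weak operator
topology. It is self-adjoint and $H\ge\alpha\Id$.

Let $(x_n)_\nnn$ be Opial with respect to $C$, and let $c,c'\in C$. Choose $\rho$
such that $B[0,\rho]$ contains all the vectors $\half c-x_n$ and $\half c'-x_n$. The
Hessian is homogeneous of degree $0$ and uniformly continuous on the sphere, so
Taylor's formula gives
\[
\eta_k:=\sup_{\|u\|\le\rho}\Big|Q(\half c_k+u)-Q(\half c_k)
-\scal{\nabla Q(\half c_k)}{u}-\half\scal{H_ku}{u}\Big|\to0 .
\]
Subtracting the expansions at $u=\half c-x_n$ and $u=\half c'-x_n$, we find numbers
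$\zeta_k$, independent of $n$, such that
\[
\Big|Q\Big(\frac{c_k+c}2-x_n\Big)-Q\Big(\frac{c_k+c'}2-x_n\Big)
-\zeta_k+\half\scal{H_k(c-c')}{x_n}\Big|\le2\eta_k .
\]
Both midpoints lie in $C$, so the first two terms converge as $n\to\infty$. Passing
to the limit along subsequences that converge weakly to $w$ and to $w'$ yields
$|\scal{H_k(c-c')}{w-w'}|\le8\eta_k$. This proves \eqref{e:H}.

If $w,w'\in\caff C$, then $w-w'$ lies in the closed span of $C-C$. Then \eqref{e:H}
gives $\alpha\|w-w'\|^2\le0$. A bounded sequence with a single weak cluster point
converges weakly.
\end{proof}

\begin{corollary}[the convex sets that obey Opial's Lemma]\label{c:dich}
Let $N$ be the norm of Definition~\ref{d:N}, and let $C$ be nonempty and convex.
\begin{enumerate}
\item Opial's Lemma holds for $C$ if and only if $C$ is a singleton or is unbounded.
\item Suppose that $\caff C=X$. Then all sequences that are Opial with respect to
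$C$ converge weakly if and only if $C$ is unbounded.
\end{enumerate}
\end{corollary}
\begin{proof}
We have $\half\Id\le\nabla^2Q\le\frac32\Id$ off the origin, and $D^3Q$ is bounded on
$\{\|x\|\ge\half\}$. So Theorem~\ref{t:unb} applies when $C$ is unbounded. The case
of a singleton is trivial. If $C$ is bounded and contains points $c\ne c'$, apply
Theorem~\ref{t:main}(ii) to $\overline C$ and $W=\{c,c'\}$.
\end{proof}

We next show that the norm in Theorem~\ref{t:main} cannot be quasianalytic. This
rests on the classical uniqueness theorem for quasianalytic functions.

\begin{fact}[Denjoy--Carleman; see {\cite[Theorem~1.3.8]{Hor}}]\label{f:DC}
Let $M$ be a quasianalytic weight. Let $F$ be $C^\infty$ on a compact interval, with
$|F^{(k)}|\le AB^kM_k$ for some constants $A,B$ and all $k$. If $F$ and all its
derivatives vanish at one point, then $F=0$.
\end{fact}

\begin{theorem}[quasianalytic norms]\label{t:qa}
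Let $N$ be an equivalent quasianalytic norm, and let $(x_n)_\nnn$ be Opial with
respect to a nonempty convex set $C$. Let $Y$ be the closed span of $C-C$. Then:
\begin{enumerate}
\item $\caff C\subseteq\cO(x_\NN)$.
\item $\scal{\nabla Q(y)}{w-w'}=0$ for all $y\in Y$ and $w,w'\in\cW(x_\NN)$.
\item If $\cW(x_\NN)\subseteq\caff C$, then $(x_n)_\nnn$ converges weakly.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $M$ be a quasianalytic weight with $|Q|_M<\infty$.

(i): We may assume that $C$ is not a singleton. Since $C$ is convex, grouping the
positive and the negative coefficients of an affine combination shows that each
point of $\operatorname{aff}C$ lies on a line through two points of $C$. Since
$\cO(x_\NN)$ is closed, it suffices to show that it contains each such line. So let
$c$ and $c+v$ be distinct points of $C$, and set
\[
f_n(t):=Q(x_n-c-tv)\qquad(t\in\RR).
\]
These functions converge pointwise on $[0,1]$. On each bounded interval they are
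uniformly bounded and share a Lipschitz constant. Hence every subsequence has a
further subsequence that converges locally uniformly on $\RR$. Let $F$ be such a
limit. We claim that $F$ is $C^\infty$ and satisfies bounds as in Fact~\ref{f:DC} on
each interval $[-T,T]$.

After passing to a further subsequence, one of two cases occurs. In the first, $x_n$
converges strongly to a point $c+t_0v$ of the line. Then $F(t)=(t-t_0)^2Q(v)$, and
the claim is clear. In the second, $x_n$ stays at Euclidean distance at least $r>0$
from the line. Then homogeneity gives, for $|t|\le T$,
\[
|f_n^{(k)}(t)|\le|Q|_M\,M_k\|v\|^k\|x_n-c-tv\|^{2-k}\le A\,(\|v\|/r)^kM_k ,
\]
with $A$ independent of $n$, $k$ and $t$. By the Arzel\`a--Ascoli theorem, $F$ is
$C^\infty$ and inherits these bounds.

Any two such limits agree on $[0,1]$, and hence on $\RR$ by Fact~\ref{f:DC}.
Therefore $(f_n(t))_\nnn$ converges for every $t\in\RR$.

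(ii): This is the argument of \cite{Bruck,Reich}. Let $c\in C$ and $y\in Y$. By (i),
$Q(c+sy-x_n)$ converges as $n\to\infty$ for each $s>0$. Homogeneity and Fr\'echet
differentiability give
\[
\frac{Q(c+sy-x_n)-s^2Q(y)}{s}\to\scal{\nabla Q(y)}{c-x_n}\qquad(s\to\infty),
\]
uniformly in $n$. So $\scal{\nabla Q(y)}{x_n}$ converges, and (ii) follows.

(iii): Taking $y=w-w'$ in (ii) gives $2Q(w-w')=0$.
\end{proof}

\begin{corollary}[the exact smoothness threshold]
For a weight $M$ and $\varepsilon>0$, the following are equivalent.
\begin{enumerate}
\item $\sum_kM_k/M_{k+1}<\infty$.
\item For some equivalent norm with $|Q-\half\|\cdot\|^2|_M\le\varepsilon$, every
closed set is a maximal Opial set.
\item For some equivalent norm with $|Q-\half\|\cdot\|^2|_M\le\varepsilon$, Opial's
Lemma fails for a convex set.
\end{enumerate}
\end{corollary}
\begin{proof}
By Theorem~\ref{t:main} and Corollary~\ref{c:dich}, (i) implies (ii) and (iii). If
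(i) fails, then all the norms in question are quasianalytic. By Theorem~\ref{t:qa},
no nondegenerate segment is then a maximal Opial set, and Opial's Lemma holds for
all nonempty convex sets.
\end{proof}

We close with two examples concerning the hypotheses of the positive theorems.

\begin{example}[convexity is needed]\label{ex:two}
Let $0<\lambda\le1/384$, and define
\[
Q(x):=\half\|x\|^2+\lambda\,\frac{x(0)\sum_{n\ge1}x(n)^3}{\|x\|^2}
\quad(x\ne0),\qquad Q(0):=0 .
\]
Then $N=\sqrt{2Q}$ is a quasianalytic norm that satisfies the hypotheses of
Theorem~\ref{t:unb}. For this norm, Opial's Lemma fails for a two-point set and for
an unbounded closed set.
\end{example}
\begin{proof}
Let $h:=Q-\half\|\cdot\|^2$. For unit vectors $x,v$, the rational function
$t\mapsto h(x+tv)$ is bounded by $\lambda(5/4)^4/(7/16)\le6\lambda$ on the complex
disc $|t|\le\frac14$. Hence $|h|_M\le6\lambda$ for $M_k=4^kk!$. As
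$6\lambda M_2\le\half$, Lemma~\ref{l:norm} applies, and the hypotheses of
Theorem~\ref{t:unb} follow as in Corollary~\ref{c:dich}.

Choose $s>0$ with $s(1+s^2)=2\lambda$. For $n\ge1$ we have $Q(e_n)=\half$ and
\[
Q(e_n-se_0)=\half+\half s^2-\frac{\lambda s}{1+s^2}=\half .
\]
So each term of the sequence $(e_3,\,se_0-e_4,\,e_5,\,se_0-e_6,\dots)$ has
$N$-distance $1$ from both $0$ and $se_0$, and these two points are its weak cluster
points. Moreover, if $y=\frac s2e_0+t(e_1-e_2)$ with $t\in\RR$, then for $n\ge3$ the
numbers $Q(e_n-y)$ and $Q(se_0-e_n-y)$ are equal and independent of $n$. The sequence
is therefore Opial with respect to the union of $\{0,se_0\}$ and a line.
\end{proof}

\begin{example}[a Lipschitz gradient is not enough]
Let $N$ be the norm of Definition~\ref{d:N}, and equip $\RR\times X$ with the norm
$(s^2+N(x)^2)^{1/2}$. Half its square has a Lipschitz and strongly monotone gradient,
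but Opial's Lemma fails for the unbounded convex set $\RR\times B[0,1]$.
\end{example}
\begin{proof}
The gradient is $(s,x)\mapsto(s,\nabla Q(x))$, so the first assertion follows from
Lemma~\ref{l:norm}. Theorem~\ref{t:main}(ii) gives a sequence with
$\cO(x_\NN)=B[0,1]$ and $\cW(x_\NN)=\{0,e_0\}$. Then $((0,x_n))_\nnn$ is Opial with
respect to $\RR\times B[0,1]$, and its two weak cluster points lie in that set.
\end{proof}

\end{document}
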